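\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fct}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Fiso}[2]{\mathbf{Iso}_{#1}(#2)}
\newcommand{\rest}{\mathbin{\upharpoonright}}

\title{On punctual learning of graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cipriani, Delle Rose, San Mauro and Sold\`a classified the countable graphs whose copies obtained by permuting at most $k$ vertices are PAC or online learnable. We determine how much of this survives when learners must be \emph{primitive recursive} in the given presentation. Call a graph \emph{unsplittable} if, after naming finitely many vertices, no vertex cuts a homogeneous set into two large parts. Every presentation of an unsplittable graph has a primitive recursive online learner making $O(k)$ mistakes, which is optimal. Every other graph has a presentation in which not even a swap of two vertices is PAC learnable by such a learner. For proper learners, the dividing line is automorphic triviality. If the graph is computable and weakly online learnable, the bad presentations can be made primitive recursive. A priority construction shows that, for improper learners, this hypothesis cannot be dropped.
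\end{abstract}

\tableofcontents

\section{Introduction}

An infinite graph is available to an algorithm only through a presentation, and a presentation may keep an important vertex out of sight for a very long time. In this paper we ask which graphs can be learned regardless of such delays. We work in the framework of Cipriani, Delle Rose, San Mauro and Sold\`a \cite{CDSS}: an opponent permutes at most $k$ vertices of a known graph $G$ on $\N$, and a learner predicts the edges of the resulting copy. The class of these copies is denoted by $\Fiso{k}{G}$. In \cite{CDSS} a learner is an arbitrary function. Here it is \emph{punctual}: it may consult $G$ and run for any primitive recursive amount of time, but it may not perform an unbounded search.

A disjoint union of larger and larger stars illustrates the difference. Suppose that $x$ has been swapped with a centre, and that the learner has seen one leaf adjacent to $x$. An unrestricted learner looks up the centre of that leaf and is done. A punctual learner may be unable to find the centre, and without it all leaves look alike. We show that this configuration and its complement are, in a precise sense, the only obstructions.

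\paragraph{Related work and motivations}
In \cite{CDSS}, graphs are divided into four classes. The whole isomorphism type of $G$ is learnable, in either the PAC or the online sense, exactly when $G$ is automorphically trivial. For bounded supports the two senses differ: $G$ is \emph{weakly online} (\emph{weakly PAC}) \emph{learnable} if each $\Fiso{k}{G}$ is online (PAC) learnable, and the first property is strictly stronger. The authors note that the automorphically trivial graphs are also the punctually categorical ones \cite{DHKMT}. They read this as support for primitive recursion as a model of online computation \cite{KMN}. It is therefore natural to ask how far their positive results can be strengthened to primitive recursive learners.

Computable learners have been studied in \cite{Agarwal,Sterkenburg,DKRS,HB,DKS}. In particular, there is a decidable class of Littlestone dimension one without a total computable PAC learner \cite{DKRS}. Such separations use classes built for the purpose. In our lower bounds the isomorphism type is prescribed, and only its presentation can be chosen. Forbidding unbounded search matters: the consistent-oracle algorithm of \cite{Assos} gives a partial computable online learner for $\Fiso{k}{G}$ whenever $G$ is computable and weakly online learnable.

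On the combinatorial side, the closest work is by Chudnovsky, Norin, Reed and Seymour \cite{CNRS}. They describe the graphs that exclude, as induced subgraphs, a star with additional isolated vertices and the complement of such a graph. Our dividing line is their condition, taken over finitely many parameters.

\paragraph{Our results}
The results are summarized in Table~\ref{tab}.
\begin{itemize}
\item Theorem~\ref{thm:upper} gives every presentation of an unsplittable graph (Definition~\ref{def:uns}) a punctual online learner for $\mathbf{Iso}_k$ with $O(k)$ mistakes. Unless the graph is automorphically trivial, even unrestricted learners need $\lfloor k/2\rfloor$ mistakes (Proposition~\ref{prop:linear}).
\item Theorem~\ref{thm:lower} gives every other graph a presentation with no punctual PAC learner for $\mathbf{Iso}_2$. This presentation is primitive recursive if the graph is computable and weakly online learnable.
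\item Theorem~\ref{thm:proper} shows that every presentation has a punctual \emph{proper} learner for $\mathbf{Iso}_2$ exactly when the graph is automorphically trivial.
\item Theorem~\ref{thm:example} constructs a splittable primitive recursive graph all of whose primitive recursive presentations do have punctual PAC learners.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
 & mistakes on $\mathbf{Iso}_k$ & PAC, $\mathbf{Iso}_k$ & proper PAC, $\mathbf{Iso}_2$\\ \hline
automorphically trivial & $O(1)$ & yes & yes\\
other unsplittable graphs & $\Theta(k)$ & yes & no\\
splittable graphs & $\infty$ & no & no
\end{tabular}
\caption{What punctual learners can guarantee in every presentation ($k\ge2$).}\label{tab}
\end{table}

Two consequences are worth stating. The equivalence of PAC and online learning, which in \cite{CDSS} fails for bounded supports, is restored for punctual learners. Moreover, for proper punctual learners, a single transposition already forces the conclusion of the main theorem of \cite{CDSS}.

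\paragraph{Structure of the paper}
Section~\ref{sec:pre} defines punctual learners. Section~\ref{sec:main} proves the dichotomy, Section~\ref{sec:proper} treats proper learners, and Section~\ref{sec:example} contains the priority construction.

\section{Preliminaries}\label{sec:pre}

\subsection{Graph theoretical notation}

Graphs are simple and undirected, and infinite graphs have vertex set $\N$. We write $G(u,v)\in\{0,1\}$ for the edge function, so $G(v,v)=0$, and $G(z,\bar y)$ for the string $(G(z,y_i))_i$. The neighbourhood of $v$ is $N(v)$. We put $[s]=\{0,\dots,s-1\}$, and $G\rest s$ is the subgraph induced on $[s]$. A \emph{pair} is a set of two vertices. Embeddings are injective and preserve both edges and non-edges.

A permutation $\pi$ of $\N$ induces the \emph{copy}, or \emph{presentation}, $(u,v)\mapsto G(\pi u,\pi v)$. The class $\Fiso{k}{G}$ consists of the copies induced by permutations that move at most $k$ vertices. A \emph{ladder} of length $t$ consists of vertices $u_0,\dots,u_t,v_1,\dots,v_t$ such that $G(u_i,v_j)=1$ if and only if $j\le i$.

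\begin{fct}[{\cite[Theorem 5.5 and Lemma 5.7]{CDSS}}]\label{fct:ladder}
The following are equivalent: $G$ is weakly online learnable; $\Fiso{2}{G}$ is online learnable; the ladders of $G$ have bounded length.
\end{fct}

A graph is \emph{automorphically trivial} if, for some finite $D$, all permutations fixing $D$ pointwise are automorphisms.

\begin{rem}\label{rem:at}
It suffices to require this of the transpositions outside $D$. Indeed, on any given pair, a permutation fixing $D$ agrees with a product of such transpositions.
\end{rem}

\subsection{Punctual learning of graphs}

A graph is \emph{punctual} if its edge function is primitive recursive \cite{KMN}. For any graph $B$, a function is \emph{$B$-punctual} if it is obtained from the initial functions and the edge function of $B$ by composition and primitive recursion. For punctual $B$, this just means primitive recursive. The schemes $\Phi$ defining such functions can be listed effectively. For every $B$, each computation $\Phi^B(x)$ halts after reading finitely much of $B$.

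\paragraph{Online learning}
A \emph{learner} maps a finite sequence of labelled pairs, together with one more pair, to a prediction in $\{0,1\}$. It is an \emph{online learner} for a class $\mathcal H$ if its number of mistakes is bounded over all targets in $\mathcal H$ and all sequences of queries, the true label being revealed after each prediction.

\paragraph{PAC learning}
A learner is a \emph{PAC learner} for $\mathcal H$ if there is a function $r$ with the following property. For every $t\ge2$, every target in $\mathcal H$ and every distribution on pairs, the predictor obtained from $r(t)$ independent examples has error below $1/t$ with probability above $1-1/t$. Any learner that returns a hypothesis consistent with the sample, from a fixed class of finite VC dimension, is a PAC learner with polynomial $r$ \cite{BEHW}.

\begin{dfn}
An \emph{$m$-witness} for $B$ is a function assigning to each tuple $\bar y$ of $m$ distinct vertices a string $\tau\in\{0,1\}^m$ such that no vertex $z\notin\bar y$ has $B(z,\bar y)=\tau$.
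\end{dfn}

The next lemma adapts the witness method of \cite{Sterkenburg,DKRS} and the argument of \cite[Lemma 5.2]{CDSS}.

\begin{lem}\label{lem:witness}
For every graph $B$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\Fiso{2}{B}$ has a $B$-punctual PAC learner.
\item $B$ has a $B$-punctual $m$-witness for some $m\ge1$.
\item Every $\Fiso{k}{B}$ has a $B$-punctual PAC learner.
\end{enumerate}
Moreover, a $B$-punctual online learner for $\Fiso{2}{B}$ with fewer than $m$ mistakes yields a $B$-punctual $m$-witness.
\end{lem}

\begin{proof}
Given $\bar y$, take $x\notin\bar y$ and consider the $m$ pairs $\{x,y_i\}$. For $z\notin\bar y$, swapping $x$ and $z$ labels them by $B(z,\bar y)$. So, to obtain a witness, it suffices to find a labelling of these pairs that is not realized in $\Fiso{2}{B}$. Given an online learner, present the pairs in turn and contradict every prediction. Given a PAC learner, use the uniform distribution on the pairs. Every realized labelling is then within Hamming distance $m/4$ of the output on one of the $(2m)^{r(4)}$ possible samples. By Hoeffding's inequality, a ball of radius $m/4$ has at most $2^me^{-m/8}$ points. For large $m$, bounded search therefore finds a labelling outside all these balls. This proves (a)$\Rightarrow$(b) and the last assertion.

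Clearly (c) implies (a). Assume (b), fix $k\ge1$ and put $d=2k(k+1)m$. From any $d$ distinct pairs we compute a labelling not realized in $\Fiso{k}{B}$. If $k+1$ of the pairs are disjoint, give each the opposite of its label in $B$. Otherwise $2k$ vertices meet all the pairs, so some $x$ lies in $(k+1)m$ of them. Divide their other ends into $k+1$ tuples of length $m$, and label each group using the witness. A permutation $\pi$ moving at most $k$ vertices fixes one tuple pointwise. If it realized the labelling, $z=\pi x$ would contradict the witness.

Now list all pairs in a standard way. Call a function with finitely many $1$'s \emph{good} if it avoids the computed labelling on every set of $d$ pairs preceding its last $1$. Good functions shatter no $d+1$ pairs. Any target becomes good when its values beyond some point are replaced by $0$. Hence bounded search finds a good function consistent with any realizable sample, which proves (c).
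\end{proof}

\section{A characterization of punctually learnable graphs}\label{sec:main}

We begin with the combinatorial notion behind the characterization.

\begin{dfn}\label{def:uns}
Let $F$ be a finite set of vertices of $G$, and let $n\ge1$. The \emph{$F$-colour} of $v$ is $N(v)\cap F$. A finite set $I$ is \emph{$F$-homogeneous} if it is a clique or an anticlique and all its members have the same $F$-colour. A vertex $z\notin I$ \emph{$n$-splits} $I$ if it has at least $n$ neighbours and at least $n$ non-neighbours in $I$.

The graph is \emph{$(F,n)$-unsplittable} if no $F$-homogeneous set is $n$-split. It is \emph{unsplittable} if this holds for some $F$ and $n$, and \emph{splittable} otherwise.
\end{dfn}

Graphs of bounded degree, disjoint unions of cliques, line graphs and their complements are unsplittable with $F=\emptyset$. An infinite star together with infinitely many isolated vertices is unsplittable once its centre is put in $F$. The union of all finite stars is splittable, although it is weakly online learnable.

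\subsection{Learning unsplittable graphs}

Two tasks arise: predicting the edges between a moved and an unmoved vertex, and predicting those between two moved vertices. For the first we use the binary tree familiar from proofs of Ramsey's theorem (compare \cite{MS}).

\begin{lem}\label{lem:tree}
Let $G$ be $(F,n)$-unsplittable. There is a $G$-punctual procedure which, for any unknown vertex $z$, predicts $G(z,a)$ along any sequence of vertices $a\ne z$ with at most $K=2^{|F|+8n}$ mistakes. Its state changes only after a mistake.
\end{lem}

\begin{proof}
For each $F$-colour keep a binary tree, initially empty, whose nodes store vertices together with their true labels. If the query $a$ is stored, repeat its label. Otherwise descend the tree of its colour, moving from a node $a'$ to the child numbered $G(a',a)$, until an empty position is reached. Predict the label of the last node visited, or $0$ if there is none. After a mistake, store $a$ in the empty position.

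It suffices to rule out a branch with $8n$ nodes $a_1,\dots,a_{8n}$. Along such a branch the labels $G(z,a_i)$ alternate, and there are bits $\varepsilon_i$ with $G(a_i,a_j)=\varepsilon_i$ for all $i<j$. Cut the branch into $4n$ couples of consecutive nodes. If $n$ couples have both bits equal to $1$, their vertices form a clique that $z$ $n$-splits. If $n$ couples have both bits equal to $0$, they form such an anticlique.

So we can choose $2n+1$ couples with one bit of each value. Take the vertices with bit $0$ from the first $n$ and the last $n$ of them. They form an anticlique. The vertex with bit $1$ in the middle couple is adjacent to exactly the last $n$ of these, a contradiction.
\end{proof}

For the second task, we show that adjacency is decided by a bounded number of equality tests. This is an equality-based labelling in the sense of \cite{HWZ}. For $F=\emptyset$ the lemma is in the spirit of the structure theorem of \cite{CNRS}; we give a direct proof that allows parameters.

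\begin{lem}\label{lem:labels}
If $G$ is unsplittable, there are maps $\lambda_1,\dots,\lambda_q$ from $\N$ to some set, and a Boolean function $\Psi$, such that $G(u,v)$ is the value of $\Psi$ on the $q^2$ truth values of the equalities $\lambda_i(u)=\lambda_j(v)$.
\end{lem}

\begin{proof}
Let $G$ be $(F,n)$-unsplittable and put $M=100n^3$. A \emph{cell} is an $F$-homogeneous set $I$ of size $M$. Put $c_I=1$ if it is a clique and $c_I=0$ otherwise. The \emph{kind} of $I$ consists of its $F$-colour and $c_I$. For each vertex $z$, the function $G(z,\cdot)$ takes one value $p_I(z)$ on all but at most $n$ members of $I$. We call the function $p_I$ the \emph{profile} of $I$.

Let $I,J$ be cells, and choose $a,a'\in I$ and $b,b'\in J$ uniformly and independently. Comparing both values with $G(a,b')$ shows that $G(a,b)\ne G(a',b')$ with probability at most $4n/M$. So $G$ takes one value $\delta(I,J)=\delta(J,I)$ on all but a $4n/M$ fraction of $I\times J$. Note that $\delta(I,I)=c_I$. Since $5n/M<1/2$, the profile $p_I$ takes the value $\delta(I,J)$ on more than half of $J$. We use the following principle.
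\begin{quote}
$(*)$ Let $I_1,\dots,I_{2n}$ be cells of one colour, repetitions allowed, such that $\delta(I_i,I_j)$ is the same for all $i\ne j$. Then no $z$ has $p_{I_i}(z)=1$ for exactly $n$ indices $i$.
\end{quote}
To see this, fix $z$ and choose $a_i\in I_i$ uniformly and independently. Except with probability at most $\binom{2n}{2}\frac{4n+1}{M}+2n\frac{n+1}{M}<1$, the $a_i$ are distinct, differ from $z$, and satisfy $G(a_i,a_j)=\delta(I_i,I_j)$ for $i\neq j$ and $G(z,a_i)=p_{I_i}(z)$. A failure of $(*)$ would thus give an $n$-split $F$-homogeneous set.

Applying $(*)$ to $n$ copies of $I$ and $n$ copies of $J$ gives
\begin{equation}\label{eq:delta}
\delta(I,J)=1-c_I\quad\text{if $I,J$ have the same kind and } p_I\ne p_J .
\end{equation}
Let $\mathcal P_\kappa$ be the set of profiles of cells of kind $\kappa$. By \eqref{eq:delta} and $(*)$, for each $z$ there is a bit $d_\kappa(z)$ such that
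\[
S_\kappa(z)=\{p\in\mathcal P_\kappa: p(z)\ne d_\kappa(z)\}
\]
has fewer than $n$ members. Call $\kappa$ \emph{small} if $|\mathcal P_\kappa|\le 6n$. Let $\chi(v)$ record the colour of $v$, all the bits $d_\kappa(v)$, and the values at $v$ of all profiles of small kinds. Thus $\chi$ has finite range.

Fix $z$. Divide the vertices $v$ into \emph{groups} according to $\chi(v)$ and the values $p(v)$ for $p\in\bigcup_\kappa S_\kappa(z)$. The number of groups is bounded independently of $z$. We claim that no group contains cells $I,J$ with $p_I(z)\ne p_J(z)$.

Suppose that one does. If $p_I$ is constant on the group, then $\delta(I,J)=\delta(I,I)=c_I$, and likewise for $J$. If $I$ and $J$ have the same kind $\kappa$, one of their profiles lies in $S_\kappa(z)$ and so is constant on the group. This contradicts \eqref{eq:delta}. Hence $c_I\neq c_J$, and by symmetry we may assume $\delta(I,J)=c_J$. Then $p_I$ is not constant on the group. So the kind $\kappa$ of $I$ is not small, and $p_I(z)=d_\kappa(z)$.

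Let $d$ be the value of $d_\kappa$ on the group, and let $L$ be $I$ or $J$. If a cell $I'$ of kind $\kappa$ has $\delta(I',L)\ne d$, then $p_{I'}\in S_\kappa(v)$ for more than half of the $v\in L$. By double counting, this happens for fewer than $2n$ profiles. Discard these profiles for both choices of $L$, and discard $p_I$ and the members of $S_\kappa(z)$. At least $n$ profiles of $\mathcal P_\kappa$ remain. Choose cells $I_1,\dots,I_n$ of kind $\kappa$ representing $n$ of them. By \eqref{eq:delta},
\[
\delta(I_i,J)=d=\delta(I_i,I)=c_J,\qquad \delta(I_i,I_j)=c_J\quad(i\ne j).
\]
Also $p_{I_i}(z)=d_\kappa(z)\ne p_J(z)$. So $I_1,\dots,I_n$ and $n$ copies of $J$ violate $(*)$, which proves the claim.

By Ramsey's theorem, any $4^M$ vertices of a group contain a cell. Hence on each group $G(z,\cdot)$ takes a single value with fewer than $4^M$ exceptions. Let the label of $z$ list $z$ itself, the members of each $S_\kappa(z)$ and all the exceptional vertices, padding the lists to fixed lengths. Add boundedly many bits recording $\chi(z)$, the true lengths of the lists and the value taken on each group. Finally, add a coordinate that is always $1$.

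The equalities between the labels of $z$ and $v$ reveal all the bits of both. They also reveal which $p\in S_\kappa(z)$ lie in $S_\kappa(v)$, and hence the values $p(v)$. So they determine the group of $v$ and whether $v$ is exceptional, and therefore $G(z,v)$.
\end{proof}

The learner below never computes these labels. It needs only the finite table $\Psi$.

\begin{thm}\label{thm:upper}
If $G$ is unsplittable, there is a constant $C$ such that, for every copy $B$ of $G$ and every $k$, the class $\Fiso{k}{B}$ has a $B$-punctual online learner making at most $Ck$ mistakes.
\end{thm}

\begin{proof}
Apply the two lemmas to $B$; the numbers $K$ and $q$ do not depend on the copy. Let $\pi$ induce the target. We first describe a learner that receives a piece of advice after each mistake. It maintains:
\begin{itemize}
\item a set $U$ of vertices known to be moved, initially empty;
\item for each $u\in U$, an instance of Lemma~\ref{lem:tree} for the unknown vertex $\pi u$;
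\item an equivalence relation $\approx$ on $U\times\{1,\dots,q\}$ such that $(u,i)\approx(v,j)$ implies $\lambda_i(\pi u)=\lambda_j(\pi v)$.
\end{itemize}
On a query $\{u,v\}$ it predicts $B(u,v)$ if neither vertex is in $U$. If only $u$ is in $U$, it consults the instance of $u$ on $v$. If both are, it applies $\Psi$ to the truth values of $(u,i)\approx(v,j)$.

After a mistake, the first applicable update below is made.
\begin{enumerate}
\item One of $u,v$ is moved and is not in $U$. The advice says which. It joins $U$, with a fresh instance and $q$ singleton classes.
\item Only $u$ is in $U$. Then $v$ is fixed, so $v\ne\pi u$ and the true label is $B(\pi u,v)$. The advice says to update the instance of $u$.
\item Both are in $U$. Then some true equality $\lambda_i(\pi u)=\lambda_j(\pi v)$ is missing from $\approx$. The advice names $(i,j)$, and the two classes are merged.
\end{enumerate}
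There are at most $T=(1+K+q)k$ updates, and the advice takes $a=q^2+3$ values.

We remove the advice by the weighted majority simulation of \cite{AL}. Keep weighted states of this learner, starting with the initial state and weight $1$, and predict by weighted majority. When the majority errs, replace each erring state by its $a$ successors, each with a $1/(2a)$ fraction of its weight. Inapplicable advice leaves a state unchanged. After $t$ mistakes the total weight is at most $(3/4)^t$. One state has received only correct advice, and its weight is at least $(2a)^{-T}$. Hence $t\le T\log(2a)/\log(4/3)$. No unbounded search occurs, so the learner is $B$-punctual.
\end{proof}

If $G$ is automorphically trivial over $D$, all its copies lie in $\Fiso{2|D|}{G}$, so the number of mistakes is bounded independently of $k$. In every other case linear growth is necessary.

\begin{prop}\label{prop:linear}
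If $G$ is not automorphically trivial, every learner can be forced to make $\lfloor k/2\rfloor$ mistakes on $\Fiso{k}{G}$.
\end{prop}

\begin{proof}
The opponent keeps a product $\pi$ of disjoint transpositions consistent with its answers. By Remark~\ref{rem:at}, there are vertices $x,x'$ not mentioned so far and a third vertex $w$ with $G(x,w)\ne G(x',w)$. The opponent asks about $\{x,\pi w\}$. The permutations $\pi$ and $\pi\circ(x\,x')$ agree on all earlier queries and disagree on this one. So each forced mistake costs at most two moved vertices.
\end{proof}

\subsection{Unlearnable presentations of splittable graphs}

To defeat a learner, we pad the presentation with uninformative vertices until it has committed itself. Padding is a standard device in punctual structure theory \cite{KMN,BKW}. Since our graph is arbitrary, we take the padding from a limit of its vertices.

\begin{dfn}
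A \emph{filler} for $G$ consists of a function $p:\N\to\{0,1\}$ and a bit $c$ such that, for every finite $D$, some $x\notin D$ satisfies $p(x)=c$ and $G(x,v)=p(v)$ for all $v\in D$.
\end{dfn}

The second part of the next lemma is a case of the definability of types for stable formulas \cite{Shelah}.

\begin{lem}\label{lem:filler}
Every graph has a filler $(p,c)$. If $G$ is weakly online learnable, then for every filler there is a finite $F_0$ such that $p(v)$ depends only on the $F_0$-colour of $v$. In particular, $p$ is then computable from $G$.
\end{lem}

\begin{proof}
Take an infinite clique or anticlique, with edge value $c$. By compactness it contains a sequence of distinct vertices $x_i$ such that $G(x_i,\cdot)$ converges pointwise. The limit $p$ gives a filler.

Suppose that no $F_0$ exists. For $i=1,2,\dots$ choose $a_i,a_i'$ with the same $\{b_1,\dots,b_{i-1}\}$-colour and with $p(a_i)=1$ and $p(a'_i)=0$. Then choose $b_i$ such that $G(b_i,\cdot)$ agrees with $p$ on all $a_j,a'_j$ with $j\le i$. By Ramsey's theorem we may assume that $G(b_i,a_j)=G(b_i,a_j')$ has the same value for all $i<j$. If this value is $0$, then $G(b_i,a_j)=1$ exactly when $j\le i$. If it is $1$, then $G(b_i,a'_j)=1$ exactly when $j>i$. Either way $G$ has arbitrarily long ladders, and Fact~\ref{fct:ladder} applies.
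\end{proof}

\begin{lem}\label{lem:split}
Let $G$ be splittable, with filler $(p,c)$. For every finite $D$ and every $m$, there is an $m$-split $D$-homogeneous set which is disjoint from $D$ and on which $p$ is constant.
\end{lem}

\begin{proof}
If $G$ is weakly online learnable, take a $(D\cup F_0)$-homogeneous set that is $(m+|D|)$-split, and remove the members of $D$. Otherwise take a long ladder. By the pigeonhole principle and Ramsey's theorem, some $2m+2$ of its vertices $v_j$ lie outside $D$, have the same value of $p$ and form a $D$-homogeneous set. Some $u_i$ is adjacent to exactly $m+1$ of them. Remove $u_i$ from the set if necessary.
\end{proof}

\begin{thm}\label{thm:lower}
Every splittable graph $G$ has a copy $B$ such that $\Fiso{2}{B}$ has no $B$-punctual PAC learner and no $B$-punctual online learner. If $G$ is computable and has a computable filler, $B$ can be chosen punctual.
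\end{thm}

\begin{proof}
Fix a filler $(p,c)$. We build $B$ by finite extensions, together with a partial injection $g$ into $G$. Vertices in the domain of $g$ are \emph{named}, and the others are \emph{blank}. For distinct $u,v$ we maintain
\begin{equation}\label{eq:inv}
B(u,v)=\begin{cases}
G(gu,gv)&\text{if both are named,}\\
p(gu)&\text{if only $u$ is named,}\\
c&\text{if both are blank.}
\end{cases}
\end{equation}
We may always add a blank vertex, or a vertex with any unused name, defining its edges by \eqref{eq:inv}. We may also name an existing blank vertex: the vertex $x$ that the filler provides for $D=\operatorname{ran}g$ preserves \eqref{eq:inv}.

The construction has one round for each scheme $\Phi$ and each $m\ge1$. A round begins by naming the least blank vertex, if there is one, and adding a vertex named by the least unused vertex of $G$. It continues with the following \emph{attack}.
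\begin{enumerate}
\item Apply Lemma~\ref{lem:split} with $D=\operatorname{ran}g$, obtaining a set $I$ and a vertex $z$ that $m$-splits it.
\item Add $m$ vertices $\bar y$, provisionally named by distinct members of $I$.
\item Add blank vertices until $\Phi^B(\bar y)$ converges using only the finite graph built so far. This happens because $\Phi$ halts on the graph obtained by adding blank vertices forever.
\item If the output is a string $\tau\in\{0,1\}^m$, rename $\bar y$ by a tuple $\bar a$ of distinct members of $I$ with $G(z,\bar a)=\tau$.
\end{enumerate}
The tuple $\bar a$ exists because $z$ $m$-splits $I$. The renaming preserves \eqref{eq:inv} because $I$ is $D$-homogeneous and $p$ is constant on it. Names are final at the end of a round, so in the limit $g$ is an isomorphism from $B$ to $G$. The vertex $g^{-1}(z)$ shows that $\Phi^B$ is not an $m$-witness. Lemma~\ref{lem:witness} gives the first assertion.

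Now let $G$ and $p$ be computable. Then every search above is computable and terminates. We carry out the construction in ticks. At tick $s$, add one blank vertex and run the pending computation for $s$ steps. Perform the pending action only once this computation has finished, including all the values of $G$ and $p$ that the action needs. Adding a blank vertex uses only $c$ and values $p(gu)$ already recorded. The additional blank vertices do not disturb the searches in $G$, which depend only on the named vertices. Thus the state after $s$ ticks is primitive recursive in $s$ and has at least $s$ vertices. So $B$ is punctual.
\end{proof}

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} with Lemmas~\ref{lem:witness} and~\ref{lem:filler} yields the characterization.

\begin{thm}\label{thm:main}
For every graph $G$, the following are equivalent.
\begin{enumerate}[(1)]
\item $G$ is unsplittable.
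\item For every copy $B$ of $G$, the classes $\Fiso{k}{B}$ have $B$-punctual online learners with $O(k)$ mistakes.
\item For every copy $B$ of $G$, the class $\Fiso{2}{B}$ has a $B$-punctual PAC learner.
\end{enumerate}
If $G$ is computable and weakly online learnable, the equivalence remains true when (2) and (3) are restricted to punctual copies.
\end{thm}

For online learning of punctual graphs, no oracle and no further hypothesis is needed.

\begin{cor}\label{cor:online}
A punctual graph $G$ is unsplittable if and only if, for every punctual copy $B$, the class $\Fiso{2}{B}$ has a primitive recursive online learner.
\end{cor}

\begin{proof}
One direction is Theorem~\ref{thm:upper}. For the other, the learner for $B=G$ shows that $G$ is weakly online learnable, by Fact~\ref{fct:ladder}. So $G$ has a computable filler, and Theorem~\ref{thm:lower} applies.
\end{proof}

The same construction shows that the exponential dependence on $n$ in Lemma~\ref{lem:tree} is unavoidable.

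\begin{prop}
For every $n\ge3$ there is a punctual $(\emptyset,n+1)$-unsplittable graph $B$ such that no primitive recursive learner for $\Fiso{2}{B}$ has a mistake bound below $m=\lfloor2^{n/2}\rfloor$.
\end{prop}

\begin{proof}
There is a graph $R$ on $m$ vertices with no clique or anticlique of size $n$ \cite{Erdos}. Let $G$ be the disjoint union of infinitely many copies of each one-vertex extension of $R$. Its cliques have at most $n$ vertices, and each vertex has at most $n$ neighbours in any anticlique. So $G$ is $(\emptyset,n+1)$-unsplittable. Run the construction for this $m$, with the filler $p\equiv0$, $c=0$. In each attack, name $\bar y$ by the copy of $R$ in an unused extension. Afterwards rename it into an unused extension whose extra vertex has pattern $\tau$. The resulting copy has no primitive recursive $m$-witness, and Lemma~\ref{lem:witness} applies.
\end{proof}

\section{Properly learnable graphs}\label{sec:proper}

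So far, a learner has not had to say which vertices were moved. A \emph{$B$-punctual proper learner} for $\Fiso{2}{B}$ is a $B$-punctual map from samples to permutations moving at most two vertices, such that the induced copies form a PAC learner whose sample size $r(t)$ is $B$-punctual.

\begin{thm}\label{thm:proper}
A graph $G$ is automorphically trivial if and only if, for every copy $B$, the class $\Fiso{2}{B}$ has a $B$-punctual proper learner. If $G$ is computable and weakly online learnable, it suffices to consider punctual copies.
\end{thm}

\begin{proof}
Let $B$ be automorphically trivial over $D$, and let $[N]$ contain $D$ and the sample. On the pairs of $[N]$, every transposition has the same effect as the identity or a transposition within $[N+1]$. So bounded search finds a consistent hypothesis. The class has finite VC dimension \cite[Theorem 3.4]{CDSS}, so this is a proper learner.

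Conversely, a $B$-punctual proper learner yields a $B$-punctual function $b$ with the following property:
\begin{quote}
$(**)$ for $N\ge2$, every member of $\Fiso{2}{B}$ agrees on $[N]$ with a copy induced by the identity or by a transposition within $[b(N)]$.
\end{quote}
Indeed, let $b(N)$ exceed every vertex moved by the learner's output on any labelled sample of $r(N^2)$ pairs from $[N]$. Under the uniform distribution on these pairs, an error below $1/N^2$ is zero.

Suppose that $G$ is not automorphically trivial, and fix a filler $(p,c)$. There are infinitely many $z$ such that $G(z,w)\ne p(w)$ for some $w\ne z$. Otherwise every transposition outside a finite set would be an automorphism. We repeat the construction of Theorem~\ref{thm:lower} with a different attack on $\Phi$.

Choose such $z$ and $w$ with $z$ unused. Let $y$ be the vertex named $w$, adding it if necessary. Add three blank vertices $x,x',x''$, and let $N$ be the current number of vertices. Add blank vertices until $\Phi^B(N)$ has converged and there are at least $\Phi^B(N)$ vertices. In the rest of the proof, ``blank'' and ``named'' refer to this moment.

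The vertex $\hat z$ eventually named $z$ has $B(\hat z,y)\ne p(w)$, so it is not yet present. Hence the transposition $(x\,\hat z)$ changes the label of $\{x,y\}$, and changes no pair in $[N]\setminus\{x\}$. Suppose that a transposition $\rho$ of present vertices does the same.

If $\rho$ fixes $x$, it moves $y$, and so it fixes one of $x',x''$, say $x'$. Since $x$ and $x'$ are blank, $B(x',\rho y)=B(x,\rho y)\ne p(w)$. So $\rho$ changes $\{x',y\}$, a contradiction. If $\rho=(x\,v)$, then $v\ne y$ and $B(v,y)\ne p(w)$. So $v$ is named, and hence $v<N$. But $\rho$ changes the label of $\{v,y\}$ to $p(w)$, again a contradiction.

Thus no $\Phi^B$ satisfies $(**)$. As before, $B$ can be made punctual when $G$ and $p$ are computable.
\end{proof}

\section{Separating punctual from arbitrary presentations}\label{sec:example}

The bad presentation of Theorem~\ref{thm:lower} is punctual whenever a computable filler is available. We now show that in general it cannot be, even if the graph itself is punctual. In particular, Corollary~\ref{cor:online} fails for PAC learners.

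We build a graph that forces each of its punctual copies to disclose promptly where almost all of its vertices belong. A copy that runs ahead is defeated by stopping the growth of part of the graph, a device also used to build structures without punctual copies (see, e.g., \cite{BKW}). A copy that does not run ahead will be caught by a counting argument.

\subsection{The construction}

Let $\ell_0=4$ and $\ell_{i+1}=A(\ell_i)$, where $A$ is the diagonal Ackermann function. The list of the $\ell_i$ below $s$ is primitive recursive in $s$. For each primitive recursive $f$ we have $f(\ell_i)\le\ell_{i+1}$ for all large $i$.

The first four vertices of $G$ are the \emph{anchors} $c_0,\dots,c_3$. Stage $i$ adds the vertices in $[\ell_i,\ell_{i+1})$. The first is the \emph{marker} $t_i$, and the others form the \emph{block} $P_i$. The marker $t_i$ is \emph{open} from stage $i$ until it is closed, which can happen only at the end of a stage. The edges are as follows:
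\begin{itemize}
\item $P_i$ is joined to $c_{i\bmod3}$, and $P_0$ is also joined to $c_3$;
\item $P_i$ is completely joined to $P_{i+1}$;
\item each vertex added at stage $i$ is joined to every other marker open at that stage.
\end{itemize}
Whenever a marker is closed, all later open markers are closed with it. So the intervals of stages during which two markers are open are nested or disjoint, and the markers are adjacent exactly when these intervals meet. The non-anchors fall into four \emph{sorts}, recognizable from their adjacency to the anchors: markers, and block vertices of each \emph{residue} $i\bmod 3$.

List effectively all pairs $(B_e,\bar b^e)$ consisting of a punctual graph and four of its vertices, each pair infinitely often. Call $e$ \emph{correct} if some isomorphism $g:B_e\to G$ sends $\bar b^e$ to $\bar c$.

Define a partial computable function $\theta_e(j)$ by searching in $B_e$ for the following objects. The first is a path $v_0,\dots,v_j$, with $v_0$ adjacent to $b^e_3$ and each $v_i$ adjacent to $b^e_{i\bmod 3}$. The second, which is the output, is a vertex outside $\bar b^e$ that is adjacent to $v_j$, but to no member of $\bar b^e$ and, if $j>0$, not to $v_{j-1}$. If $e$ is correct via $g$, then $g(v_i)\in P_i$ by induction, and so $\theta_e(j)=g^{-1}(t_j)$.

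It remains to say when markers are closed. At the end of stage $i$, assign the open markers, in increasing order, to the least indices $e$ that have not yet acted. An index $e$ with marker $t_j$ \emph{requires attention} if, for some $s\le\ell_{i+1}$:
\begin{itemize}
\item $\theta_e(j)$ and $B_e\rest s$ are each computed within $\ell_{i+1}$ steps, and $[s]$ contains $\theta_e(j)$ and $\bar b^e$;
\item the subgraph of $B_e\rest s$ induced on $\bar b^e$ and the neighbours of $\theta_e(j)$ has no embedding into $G\rest\ell_{i+1}$ sending $\bar b^e$ to $\bar c$.
\end{itemize}
The least such $e$, if there is one, \emph{acts} by closing its marker and all later ones. This decision is primitive recursive in $\ell_{i+1}$, and it affects only pairs containing a vertex $\ge\ell_{i+1}$. Hence $G$ is punctual.

\subsection{The verification}

\begin{lem}\label{lem:permanent}
A correct index never acts, and from some stage on it keeps a fixed marker that is never closed.
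\end{lem}

\begin{proof}
If $e$ acts at stage $i$ with marker $t_j$, then $N(t_j)\subseteq[\ell_{i+1}]$ in the final graph. An isomorphism witnessing correctness would then restrict to the embedding that was found not to exist. So a correct $e$ never acts. Each index acts at most once. After the last action of a smaller index, the position of $e$ among the remaining indices is fixed, and only markers in later positions can be closed. Since a marker opens at every stage, $e$ receives a permanent one.
\end{proof}

\begin{lem}\label{lem:stage}
Let $B$ be punctual and let $g:B\to G$ be an isomorphism. There are a constant $C$ and a primitive recursive procedure which, given $s$, assigns to all but at most $C$ vertices $v\in[s]$ the stage at which $g(v)$ was added. It makes no incorrect assignment.
\end{lem}

\begin{proof}
Let $e$ be an index of $(B,g^{-1}\bar c)$, and let $t_j$ be its permanent marker. The set $Z$ of vertices of $B$ not adjacent to $\theta_e(j)$ is finite and contains $g^{-1}\bar c$. Let $f(s)\ge s$ be an increasing primitive recursive bound on the time needed to compute $B\rest s$. From some stage on, $e$ does not require attention. So there is $i_0$ such that:
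\begin{quote}
$(\dagger)$ if $i\ge i_0$ and $f(s)\le\ell_{i+1}$, then $[s]\setminus Z$ has a sort-preserving embedding into $G\rest\ell_{i+1}$.
\end{quote}
Increase $i_0$ so that $|Z|\le\ell_{i_0}$ and $f(4\ell_i)\le\ell_{i+1}$ for all $i\ge i_0$.

For $i\ge i_0$, let $h_i$ be an embedding given by $(\dagger)$ for $s=4\ell_i$, and put $X_i=h_i^{-1}(P_i)$. This set consists of block vertices of residue $i\bmod3$, and
\[
|X_i|\ge4\ell_i-|Z|-(\ell_i+1)>\ell_i .
\]
In $G\rest\ell_{i+2}$, all vertices of that residue outside $P_i$ lie below $\ell_i$. So every sort-preserving embedding of $X_i$ into $G\rest\ell_{i+2}$ sends some vertex to $P_i$. Applying this to $h_{i+1}$ shows that some vertex of $X_i$ is adjacent to all of $X_{i+1}$.

We now describe the procedure; we may assume $s>\ell_{i_0+1}$. It works in $B\rest4f(s)$, and it has $g^{-1}\bar c$ and the true stages of the vertices in $X_{i_0}$ built in. It propagates stages along edges between block vertices, adding or subtracting $1$ as the residues dictate. It assigns stage $i$ to a marker which is adjacent to a block vertex already assigned $i$ and non-adjacent to one already assigned $i-1$. All these assignments are correct.

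To count the omissions, take $m>i_0$ with $\ell_m<f(s)\le\ell_{m+1}$, and put $s'=\max(s,4\ell_m)\le4f(s)$. By $(\dagger)$, there is a sort-preserving embedding $h$ of $[s']\setminus Z$ into $G\rest\ell_{m+1}$. Choose $x_m\in X_m$ with $h(x_m)\in P_m$. For $i=m-1,\dots,i_0$, choose $x_i\in X_i$ adjacent to $x_{i+1}$. The procedure assigns consecutive increasing stages to $x_{i_0},\dots,x_m$. By downward induction, the residues force $h(x_i)\in P_i$.

Let $v\in[s]\setminus Z$ and $i_0<i\le m$. If $h(v)\in P_i$, then $v$ is adjacent to $x_{i-1}$. If $h(v)=t_i$, then $v$ is adjacent to $x_i$ and not to $x_{i-1}$. In both cases $v$ is assigned a stage. Hence at most $C=|Z|+\ell_{i_0+1}$ vertices are omitted.
\end{proof}

\begin{thm}\label{thm:example}
There is a punctual splittable graph $G$, not weakly online learnable, such that $\Fiso{k}{B}$ has a primitive recursive PAC learner for every punctual copy $B$ and every $k$.
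\end{thm}

\begin{proof}
Since $G$ is punctual, infinitely many indices are correct. By Lemma~\ref{lem:permanent}, there are permanent markers $t_{j_0},t_{j_1},\dots$ with $j_0<j_1<\cdots$. A vertex of $P_{j_a}$ is adjacent to $t_{j_b}$ exactly when $b\le a$. So $G$ has arbitrarily long ladders. It is therefore not weakly online learnable, and it is splittable by Theorem~\ref{thm:upper}.

Let $B$ be a punctual copy. We describe a primitive recursive $(C+9)$-witness. Among $C+9$ given vertices, Lemma~\ref{lem:stage} assigns stages to at least nine. Three of these have the same sort; call them $y_1,y_2,y_3$ in order of stage. It suffices to find a pattern on them that no other vertex realizes.

Suppose that they are block vertices. If two lie in the same block, no vertex distinguishes those two. Otherwise the pattern $(1,0,1)$ is not realized. Indeed, an anchor is adjacent to all three or to at most one, a block vertex is adjacent to at most one block of each residue, and a marker is adjacent to an interval of blocks.

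Suppose that they are markers. If two are adjacent, their intervals are nested, so every other neighbour of the later one is a neighbour of the earlier one. Otherwise the three intervals are disjoint, and again $(1,0,1)$ is not realized. Lemma~\ref{lem:witness} completes the proof.
\end{proof}

\section{Conclusions and future work}

When learners must be punctual in every presentation, the four classes of \cite{CDSS} are replaced by the three of Table~\ref{tab}. Proper learning survives exactly for automorphically trivial graphs. Improper learning, PAC or online, survives exactly for unsplittable graphs, and for each of these punctuality does not change the order of growth of the optimal mistake bound.

Two questions remain. First, we have not characterized the punctual graphs with arbitrarily long ladders all of whose \emph{punctual} copies have primitive recursive PAC learners. Such graphs exist by Theorem~\ref{thm:example}, and they have no computable filler by Theorem~\ref{thm:lower}. It would be interesting to know whether their index set is arithmetical. Second, Theorem~\ref{thm:main} relies on the symmetry of the edge relation: an infinite linear order has a $2$-witness in every presentation, yet contains arbitrarily long ladders. A characterization for general relational structures will therefore need separate conditions for PAC and for online learning.

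\end{document}
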